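# Exterior Penalty Algorithm for Optimal Matrix Mechanisms and the $\gamma_2$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factorization norm $\gamma_2$, also called the max-norm, and its mean-square analogue $\gamma_F$ determine the error of optimal matrix mechanisms in differentially private learning. Both are semidefinite programs. For an $m\times n$ matrix with $N=m+n$, interior-point methods reach high accuracy in about $\sqrt N$ Newton steps. This gives $N^{\omega+1/2}$ operations even if a step costs only one matrix multiplication. We break this square-root barrier and compute a $(1+\varepsilon)$-optimal factorization of an arbitrary matrix in $N^{1/3}\operatorname{polylog}(N/\varepsilon)$ rounds, each running in essentially matrix multiplication time. With $\omega<2.372$, the exponent falls from $2.872$ to $2.706$. The algorithm keeps all scalar constraints exact, moves the high-dimensional cone constraints into an exterior quadratic penalty, and rounds the resulting infeasible point to an exact factorization.

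## 1 Introduction

The $\gamma_2$ norm of a matrix $A$ measures how short the rows of $L$ and the columns of $R$ can be in a factorization $A=LR$. In learning theory it serves as a convex surrogate for rank [1] and is closely tied to the margin of a concept class [2].

It is also central to differential privacy. The matrix mechanism [3] answers linear queries $Ax$ by releasing $L(Rx+Z)$ for Gaussian noise $Z$. Its best worst-query error is governed by $\gamma_2(A)$, and its best mean squared error by $\gamma_F(A)$ [4]. Optimal factorizations also supply the correlated noise for private stochastic gradient descent [5].

Finding them is a recognized bottleneck, which has led much recent work to restrict the form of the factors [6, 7]. For unrestricted factors, the Newton-type method of [8] has instance-dependent rates, and the fixed-point iteration of [5] comes with a local guarantee. Worst-case bounds for first-order methods are polynomial in $1/\varepsilon$.

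At high accuracy, cutting-plane methods [9] on the $N$-dimensional dual use about $N$ singular value decompositions. General semidefinite solvers continue to improve [10–12], but the standard form of the $\gamma_2$ program has $mn$ equality constraints. Path following [13] takes about $\sqrt N$ Newton steps. Granting each step the cost of one matrix multiplication gives $N^{\omega+1/2}$, and we know of no better bound. This leaves open whether either norm can be computed to high accuracy in $N^{\omega+1/2-c}$ operations for some $c>0$.

We answer this question using the approach that Nguyen et al. [14] developed for partial optimal transport. They keep the constraints onto which one can project, replace the others by an exterior quadratic penalty, and restore feasibility by rounding. Their complexity is polynomial in $1/\varepsilon$. In our setting, rounding tolerates a logarithmic *multiplicative* violation of the penalized constraints. We can therefore let the weight of each penalty follow the slack of its constraint, which yields linear convergence.

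Several other ideas come from earlier work. The trade-off behind the exponent $1/3$ originates in width reduction for approximate maximum flow [15], and also appears in ball-oracle acceleration [16]. Our outer loop is a form of iterative refinement [17]. Each round uses the solver of Lee, Song and Zhang [18] and the alternating-direction method for Lyapunov equations [19].

**Contributions:**

- We reduce the computation of $\gamma_2$ and $\gamma_F$ to polylogarithmically many systems of ball constraints on a subspace. These systems only need to be solved up to a logarithmic factor in their quadratic terms (Theorem 3.3).
- We give a penalty method that solves such a system in $N^{1/3}\operatorname{polylog}(N/\varepsilon)$ rounds (Theorem 4.4).
- We obtain a $(1+\varepsilon)$-optimal factorization in $N^{\omega_0+1/3+o(1)}\operatorname{polylog}(N/\varepsilon)$ operations, with no assumption on rank or conditioning (Theorem 4.6).

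Here $\omega_0=\max\{\omega,2.34\}$, where $\omega$ is the matrix multiplication exponent. The bound improves on $N^{\omega+1/2}$ for every $\omega>2.18$, including the recently announced value $9/4$ [20].

## 2 Preliminaries

### 2.1 Factorization Norms

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ is its inner product. We count operations on real numbers, including scalar square roots, logarithms and exponentials.

Let $A\in\mathbb R^{m\times n}$ be scaled so that $\max_{i,j}|A_{ij}|=1$, and fix a partition $\mathcal G$ of its rows. For a factorization $A=LR$ of any inner dimension, put
$$
\operatorname{row}(L)=\max_{J\in\mathcal G}\frac1{|J|}\sum_{i\in J}\|L_{i,:}\|^2,\qquad 
\operatorname{col}(R)=\max_j\|R_{:,j}\|^2 ,
$$
and $f(L,R)=\max\{\operatorname{row}(L),\operatorname{col}(R)\}$. Define
$$
\gamma=\inf_{A=LR}\sqrt{\operatorname{row}(L)\operatorname{col}(R)}=\inf_{A=LR}f(L,R).
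$$
The two infima agree by rescaling the factors. The partition into singletons gives $\gamma_2(A)$, and the partition with one part gives $\gamma_F(A)$. By Cauchy–Schwarz, $m^{-1/2}\le\gamma\le f(A,I)\le n$.

We maintain a factorization in which $R$ is an invertible $n\times n$ matrix, and describe it by $K\le N$ signed blocks.

- Each part $J\in\mathcal G$ gives a block $B_k=L_{J,:}^\top/\sqrt{|J|}$ with sign $\sigma_k=1$.
- Each column of $R$ gives a block $B_k=R_{:,j}$ with sign $\sigma_k=-1$.

Thus $f(L,R)=\max_k\|B_k\|^2$. For symmetric $G\succ0$, the factorization $(LG,G^{-1}R)$ has blocks $G^{\sigma_k}B_k$.

### 2.2 A Quadratic Relaxation

**Lemma 2.1.** *There is a symmetric matrix $\Delta$ with $\|B_k+\sigma_k\Delta B_k\|^2\le\gamma$ for all $k$.*

*Proof.* Take $\eta>0$ and $A=L'R'$ with $f(L',R')\le\gamma+\eta$. Let $Y=R'^\top R'+\eta I$ and $X=RY^{-1}R^\top$. Then
$$
LXL^\top=AY^{-1}A^\top\preceq L'L'^\top,\qquad R^\top X^{-1}R=Y.
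$$
Hence $\operatorname{tr}(B_k^\top X^{\sigma_k}B_k)\le\gamma+2\eta$ for all $k$.

Set $\Delta=(X-I)(X+I)^{-1}$. The inequality $4x\le(1+x)^2$ gives $(I+\Delta)^2\preceq X$ and $(I-\Delta)^2\preceq X^{-1}$. This proves the claim with $\gamma+2\eta$ in place of $\gamma$. Since $-I\preceq\Delta\preceq I$, we may pass to a limit as $\eta\to0$. ∎

**Definition 2.2 (Ball system).** A ball system consists of a linear subspace $\mathcal E$ of a product of $K\le N$ Euclidean spaces, together with affine functions
$$
t_k(y)=b_k-2\langle h_k,y_k\rangle,\qquad |b_k|\le1,\quad \|h_k\|\le1 .
$$
It is *feasible* if some $y^*\in\mathcal E$ satisfies $\|y_k^*\|^2\le t_k(y^*)$ for all $k$. A *$(\kappa,\delta)$-solution* is a point $y\in\mathcal E$ with
$$
\|y_k\|^2\le\kappa\,\bigl(t_k(y)+3\delta\bigr)\quad\text{for all }k. \tag{1}
$$

For a factorization of value $f$ and a level $0<\ell\le f$, the *system at level $\ell$* is given by
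$$
\mathcal E=\Bigl\{\bigl(\Delta B_k/\sqrt f\bigr)_k:\Delta=\Delta^\top\Bigr\},\qquad 
h_k=\frac{\sigma_kB_k}{\sqrt f},\qquad b_k=\frac{\ell-\|B_k\|^2}{f}. \tag{2}
$$
Here $\|y_k\|^2\le t_k(y)$ is equivalent to $\|B_k+\sigma_k\Delta B_k\|^2\le\ell$. By Lemma 2.1, the system is feasible whenever $\ell\ge\gamma$. We store each point of $\mathcal E$ together with its matrix $\Delta$.

## 3 Penalty Method for Factorization Norms

### 3.1 Penalty Function

Fix a feasible ball system, a solution $y^*$, and $\delta\in(0,1]$. We introduce a radius $r_k$ for each block, write $z=(y,r)$, and split the constraints between two convex sets:
$$
\mathcal S=\{z: y\in\mathcal E,\ r_k^2\le t_k(y)+\delta\ \ \forall k\},\qquad 
\mathcal C=\{z:\|y_k\|\le r_k\ \ \forall k\}.
$$
The inequalities defining $\mathcal S$ involve only $2K$ scalars, and we keep them exact. The cones defining $\mathcal C$ involve all coordinates of $y$, and we penalize them. Points of $\mathcal C$ need not have $y\in\mathcal E$.

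For positive scales $\tau_1,\dots,\tau_K$, define
$$
\|z\|_\tau^2=\sum_k\frac{\|y_k\|^2+r_k^2}{\tau_k},\qquad 
P_\tau(z)=\frac12\min_{z'\in\mathcal C}\|z-z'\|_\tau^2 .
$$
Let $\Pi$ be the blockwise projection onto $\mathcal C$. It takes linear time and does not depend on $\tau$. In the $\tau$-inner product, $\nabla P_\tau(z)=z-\Pi(z)$. A unit gradient step on the exterior penalty therefore sends $z$ to $\Pi(z)$.

Put $s_k(y)=t_k(y)+2\delta$, so that $s_k(y)\ge r_k^2+\delta$ on $\mathcal S$. Let $s_k^*=s_k(y^*)$, and let $z^*=(y^*,r^*)$ with $r_k^*=\|y_k^*\|$.

**Lemma 3.1.** *The point $z^*$ lies in $\mathcal C$ and satisfies the inequalities of $\mathcal S$ with slack at least $\delta$. Moreover, for all $z$ and $\tau$,*
$$
0<s_k^*\le8,\qquad \|z^*\|_\tau^2\le2\sum_k\frac{s_k^*}{\tau_k},\qquad \|\Pi(z)-z^*\|_\tau\le\|z-z^*\|_\tau .
$$

*Proof.* We have $(r_k^*)^2=\|y_k^*\|^2\le t_k(y^*)<s_k^*$, which gives the slack and the middle inequality. From $\|y^*_k\|^2\le t_k(y^*)\le1+2\|y_k^*\|$ we get $\|y_k^*\|\le1+\sqrt2$ and $t_k(y^*)<6$. The last inequality holds because projections are nonexpansive. ∎

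### 3.2 Convergence to the Optimal Factorization

A $(\kappa,\delta)$-solution can be far from feasible. It can still be rounded to an exact factorization that closes a $1/O(\kappa)$ fraction of the gap.

**Lemma 3.2 (Rounding).** *Let $\kappa\ge1$, and let $\Delta$ give a $(\kappa,\delta)$-solution of (2). Put*
$$
\alpha=\frac1{9\kappa},\qquad G=I+\alpha\Delta(I+\alpha^2\Delta^2)^{-1}.
$$
*Then $\frac12I\preceq G\preceq\frac32I$ and $f(LG,G^{-1}R)\le(1-\alpha)f+\alpha\ell+3\alpha\delta f$.*

*Proof.* For real $d$, let $x=d/(1+d^2)$. Then $|x|\le\min\{\frac12,|d|\}$ and $|x-d|\le d^2/2$. It follows that $(1+x)^2\le1+2d+2d^2$ and
$$
(1+x)^{-2}=1-2x+\frac{x^2(3+2x)}{(1+x)^2}\le1-2x+8x^2\le1-2d+9d^2 .
$$
Applying these bounds to the eigenvalues of $\alpha\Delta$ gives $G^{2\sigma}\preceq I+2\sigma\alpha\Delta+9\alpha^2\Delta^2$ for $\sigma=\pm1$. By (1),
$$
\begin{aligned}
\|G^{\sigma_k}B_k\|^2/f&\le\|h_k\|^2+\alpha\bigl(b_k-t_k(y)\bigr)+\alpha\bigl(t_k(y)+3\delta\bigr)\\
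&=(1-\alpha)\|h_k\|^2+\alpha\ell/f+3\alpha\delta .
\end{aligned}
$$
The claim follows from $\|h_k\|\le1$. ∎

**Theorem 3.3.** *Let $\varepsilon\in(0,1]$ and $\delta=\varepsilon/24$. Suppose a routine returns a $(\kappa,\delta)$-solution of every feasible system (2), and behaves arbitrarily on infeasible ones. Then $O(\kappa\log(N/\varepsilon))$ calls and roundings produce $A=LR$ with $f(L,R)\le(1+\varepsilon)\gamma$.*

*Proof.* Start with $(L,R)=(A,I)$ and the lower bound $\underline f=m^{-1/2}$. While $f>(1+\varepsilon)\underline f$, call the routine at level $\ell=(f+\underline f)/2$ and check (1).

If the check fails, the system is infeasible, so $\ell<\gamma$. We set $\underline f=\ell$, which halves $f-\underline f$.

If the check passes, we apply Lemma 3.2. Since $f-\underline f\ge\varepsilon f/2$, we have $3\delta f\le(f-\underline f)/4$. Hence $f-\underline f$ is multiplied by at most $1-\alpha/4$.

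The difference starts below $n$, and the loop has stopped once it is at most $\varepsilon m^{-1/2}$. ∎

## 4 Complexity Analysis of Approximating Factorization Norms

Table 1 lists the quantities used in this section. The constants have not been optimized.

**Table 1.** Parameters and state of the algorithm.

| Notation | Description |
|---|---|
| $\kappa=30+2\ln N$ | Permitted multiplicative violation |
| $\rho=10N^{1/3}$ | Step-length threshold |
| $\theta=1/(200\rho\sqrt\kappa)$ | Averaging weight |
| $\Lambda=\rho^2/10$ | Largest multiplier |
| $T=\lceil\theta^{-1}\ln(5N/\delta)\rceil$ | Number of accepted rounds |
| $\bar y\in\mathcal E$ | Running average of accepted points |
| $\tau_k>0$ | Running average of the values $s_k$ |
| $c=(y^c,r^c)\in\mathcal C$ | Center of the next proximal step |

### 4.1 Gradient Method for the Penalized Problem

The violation of block $k$ is $g_k=\|\bar y_k\|^2/\tau_k$. Our goal is to keep every $g_k$ below $\kappa$ while $\tau_k$ approaches $s_k(\bar y)$. Within a round we use the normalized coordinates
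$$
\bar u_k=\frac{\bar y_k}{\sqrt{\tau_k}},\qquad u_k=\frac{y_k}{\sqrt{\tau_k}},\qquad v_k=\frac{r_k}{\sqrt{\tau_k}},\qquad a_k=\|\bar u_k\|=\sqrt{g_k}.
$$
Let $\mathcal I=\{k:a_k\ge2,\ r^c_k\le3\rho\sqrt{\tau_k}\}$. Let $p$ be the probability vector on $\mathcal I$ with $p_k\propto e^{(1-\theta)g_k}$. We model the growth of the violations by the convex quadratic
$$
M(z)=\sum_{k\in\mathcal I}p_kM_k(z),\qquad 
M_k(z)=2\langle\bar u_k,u_k\rangle+\frac{a_k}{4\rho}\|u_k\|^2-4a_kv_k ,
$$
with $M=0$ if $\mathcal I$ is empty. For $\lambda\in[0,\Lambda]$, define the proximal step
$$
z(\lambda)=\operatorname*{argmin}_{z\in\mathcal S}\Bigl\{\frac12\|z-c\|_\tau^2+\lambda M(z)-\frac\Lambda N\sum_k\ln s_k(y)\Bigr\}. \tag{3}
$$
Call $\lambda$ *admissible* if $\|z(\lambda)-c\|_\tau\le\rho-1$ and $M(z(\lambda))\ge2$.

> **Algorithm 1 (Exterior penalty method with adaptive scales)**
>
> Initialize $\bar y=0$, $c=0$ and $\tau_k=4N$. Repeat until $T$ rounds have been accepted:
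>
> 1. If $0$ is not admissible, take $\lambda=0$. Otherwise, if $\Lambda$ is admissible, take $\lambda=\Lambda$. Otherwise, use bisection to find an admissible $\lambda$ within $1/(100\kappa)$ of an inadmissible $\lambda'$. Put $z=(y,r)=z(\lambda)$.
> 2. If $\|z-c\|_\tau\le\rho-1$ and $M(z)\le3$, **accept**:
> $$\bar y\leftarrow(1-\theta)\bar y+\theta y,\qquad \tau_k\leftarrow(1-\theta)\tau_k+\theta s_k(y),\qquad c\leftarrow(1-\theta)\Pi(z).$$
> 3. Otherwise, **reject**: $c\leftarrow\Pi(z)$.
>
> Return $\bar y$.

Each round solves (3) $O(\log N)$ times and takes one gradient step on $P_\tau$.

### 4.2 Progress in One Round

We use two potentials:
$$
\Phi=\sum_ke^{g_k},\qquad \Psi=\|c-z^*\|_\tau^2+3S,\quad\text{where } S=\sum_k\frac{s_k^*}{\tau_k}.
$$
The first controls the violations, and the second limits the number of rejections. A superscript $+$ denotes a value after the round.

**Lemma 4.1.** *Suppose $\Phi\le e^\kappa$. If the update of Step 2 is applied to a point $z\in\mathcal S$ with $\|z-c\|_\tau\le\rho$ and $M(z)\le4$, then $\Phi^+\le(1-\theta/2)e^\kappa$.*

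*Proof.* Fix a block and omit its index. Put $\vartheta=\theta/(1-\theta)\le2\theta$ and $v^c=r^c/\sqrt\tau$. Since $c\in\mathcal C$,
$$
\|u\|\le v^c+\rho,\qquad |v-v^c|\le\rho. \tag{4}
$$
Since $s(y)\ge r^2$,
$$
g^+\le(1-\theta)\frac{Q}{1+\vartheta v^2},\qquad Q=\|\bar u+\vartheta u\|^2 . \tag{5}
$$

*Case 1: $v^c>3\rho$.* By (4), $\|u\|\le2v$, so $\|y\|^2\le4s(y)$. Convexity of $(y,s)\mapsto\|y\|^2/s$ gives $g^+\le(1-\theta)g+4\theta$.

In the other two cases, (4) gives $\|u\|,|v|\le4\rho$. Hence $\vartheta\|u\|$ and $\vartheta|v|$ are at most $1/100$.

*Case 2: $v^c\le3\rho$ and $a<2$.* By (5), $g^+\le5$.

*Case 3: the block is in $\mathcal I$.* Here $2\le a\le\sqrt\kappa$, so $Q\ge a^2/2$ and $\theta a\rho\le1/200$. We claim that
$$
\frac{Qv^2}{1+\vartheta v^2}\ge5a|v|-25 .
$$
If $\vartheta v^2\le1$, the left side is at least $a^2v^2/4\ge5a|v|-25$. Otherwise it is at least $a^2/(4\vartheta)\ge5a|v|$.

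Substitute $\frac{Q}{1+\vartheta v^2}=Q-\frac{\vartheta Qv^2}{1+\vartheta v^2}$ into (5) and expand the first $Q$. This gives
$$
g^+\le(1-\theta)g+25\theta+\theta\xi,\qquad \xi=2\langle\bar u,u\rangle+2\theta\|u\|^2-5a|v| .
$$
We have $|\xi|\le3a\|u\|+5a|v|\le32a\rho$, so $\theta|\xi|\le1$. Furthermore,
$$
\xi+\theta\xi^2\le2\langle\bar u,u\rangle+19\theta a^2\|u\|^2-\bigl(5-50\theta a|v|\bigr)a|v|\le M_k(z).
$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$
e^{g^+}\le e^{(1-\theta)g+25\theta}\bigl(1+\theta M_k(z)\bigr).
$$

Now sum over all blocks. Use the definition of $p$, the bound $M(z)\le4$, and convexity of the exponential:
$$
\Phi^+\le\sum_ke^{(1-\theta)g_k+29\theta}+e^5N\le(1-\theta)\Phi+\theta e^{29}N+e^5N .
$$
Because $\sqrt\kappa\le6N^{2/3}$, we have $e^5\le\theta e^{15}N$. The last two terms therefore total at most $\theta e^{30}N^2/2=\theta e^\kappa/2$. ∎

The value $M(z^*)$ may be large. The next lemma uses a different fact: every tangent plane of $M$ at a point near $c$ is nonpositive at $z^*$.

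**Lemma 4.2.** *Let $z=(y,r)=z(\lambda)$, and suppose that $\lambda=0$ or $\|z-c\|_\tau\le\rho$. Then*
$$
\|c-z^*\|_\tau^2-\|z-z^*\|_\tau^2\ \ge\ \|z-c\|_\tau^2+2\lambda M(z)-2\Lambda+\frac{2\Lambda}N\sum_k\frac{s_k^*}{s_k(y)} . \tag{6}
$$

*Proof.* Suppose $\|z-c\|_\tau\le\rho$. For $k\in\mathcal I$, (4) gives $\|u_k\|\le4\rho$. Since $v_k^*=\|u_k^*\|$,
$$
\begin{aligned}
M_k(z)+\langle\nabla M_k(z),z^*-z\rangle_\tau
&=2\langle\bar u_k,u_k^*\rangle+\frac{a_k}{4\rho}\bigl(2\langle u_k,u_k^*\rangle-\|u_k\|^2\bigr)-4a_kv_k^*\\
&\le(2a_k+2a_k-4a_k)v_k^*=0 .
\end{aligned}
$$
Thus $\lambda\langle\nabla M(z),z^*-z\rangle_\tau\le-\lambda M(z)$ under either hypothesis. The optimality condition of (3), tested at $z^*\in\mathcal S$, now gives
$$
\langle z-c,z^*-z\rangle_\tau\ge\lambda M(z)+\frac\Lambda N\sum_k\Bigl(\frac{s_k^*}{s_k(y)}-1\Bigr).
$$
To finish, expand $\|(z-c)+(z^*-z)\|_\tau^2$ and use $K\le N$. ∎

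**Lemma 4.3.** *Suppose $\Phi\le e^\kappa$. An accepted round increases $\Psi$ by at most $0.2\rho^2$. A rejected round decreases $\Psi$ by at least $0.4\rho^2$.*

*Proof.* The chosen $\lambda$ is zero or admissible. Hence (6) applies and $\lambda M(z)\ge0$.

*Accepted rounds.* We have $\tau^+\ge(1-\theta)\tau$ and $c^+-z^*=(1-\theta)(\Pi(z)-z^*)-\theta z^*$. Convexity and Lemma 3.1 give
$$
\|c^+-z^*\|_{\tau^+}^2\le\|z-z^*\|_\tau^2+\frac{2\theta S}{1-\theta}\le\|z-z^*\|_\tau^2+3\theta S .
$$
Convexity of $1/x$ gives $S^+\le(1-\theta)S+\theta\sum_ks_k^*/s_k(y)$. Combining these bounds with (6),
$$
\Psi^+\le\Psi+2\Lambda+\Bigl(3\theta-\frac{2\Lambda}N\Bigr)\sum_k\frac{s_k^*}{s_k(y)}\le\Psi+0.2\rho^2 ,
$$
because $2\Lambda/N=20N^{-1/3}\ge3\theta$.

*Rejected rounds.* The scales do not change, so $\Psi$ decreases by at least the right side of (6). It suffices to prove that either $\|z-c\|_\tau\ge\rho-2\ge0.8\rho$, or $\lambda=\Lambda$ and $M(z)>3$. These alternatives give decreases of at least $0.44\rho^2$ and $0.4\rho^2$, respectively.

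If $0$ is not admissible, rejection forces $\|z-c\|_\tau>\rho-1$. Otherwise $\lambda$ is admissible, and rejection forces $M(z)>3$. Only the bisection case remains.

In that case $\|u_k\|\le4\rho$ on $\mathcal I$, so
$$
\|\nabla M(z)\|_\tau\le\sum_{k\in\mathcal I} p_k\sqrt{32}\,a_k\le6\sqrt\kappa .
$$
Let $z'=z(\lambda')$. The optimality conditions at $z$ and $z'$, together with strong convexity, imply
$$
\|z'-z\|_\tau\le|\lambda'-\lambda|\,\|\nabla M(z)\|_\tau\le0.06/\sqrt\kappa .
$$
By convexity, $M(z')\ge M(z)-0.36>2.5$. As $\lambda'$ is not admissible, we must have $\|z'-c\|_\tau>\rho-1$. Therefore $\|z-c\|_\tau\ge\rho-2$. ∎

Up to logarithms, Lemma 4.1 requires $\theta\lesssim1/\rho$ and Lemma 4.3 requires $\theta\lesssim\rho^2/N$. Balancing the two gives the exponent $1/3$.

### 4.3 Iteration Complexity and Running Time

**Theorem 4.4.** *On a feasible ball system, Algorithm 1 returns a $(\kappa,\delta)$-solution within*
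$$
2T=O\bigl(N^{1/3}\sqrt{\log N}\,\log(N/\delta)\bigr)
$$
*rounds.*

*Proof.* Initially $\Phi=K\le e^\kappa$. Lemma 4.1 preserves this bound, so $g_k\le\kappa$ throughout.

By Lemma 3.1, initially $\Psi\le5S\le10$. After $j$ accepted and $j'$ rejected rounds, Lemma 4.3 gives, with room to spare,
$$
0\le\Psi\le10+0.3\rho^2(j-j'). \tag{7}
$$
Since $\rho\ge10$, this forces $j'\le j$. There are thus at most $2T$ rounds.

Finally, $s_k$ is affine, so
$$
\tau_k-s_k(\bar y)=(1-\theta)^j\bigl(4N-s_k(0)\bigr)\le5N(1-\theta)^j . \tag{8}
$$
At $j=T$ the right side is at most $\delta$. Hence $\|\bar y_k\|^2\le\kappa\tau_k\le\kappa(t_k(\bar y)+3\delta)$. ∎

Exact minimizers are not needed. The following lemma is proved in Appendix B.

**Lemma 4.5.** *There is an absolute constant $C$ such that the following statements hold for feasible systems, with $\eta=(\delta/N)^C$.*

*(a) Theorem 4.4 remains valid if each $z(\lambda)$ is replaced by a point of $\mathcal E\times\mathbb R^K$ within Euclidean distance $\eta$ of it.*

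*(b) For the systems (2) arising in Theorem 3.3, such a point can be computed with high probability in $N^{\omega_0+o(1)}\operatorname{polylog}(N/\delta)$ operations.*

**Theorem 4.6.** *Let $A\in\mathbb R^{m\times n}$ be nonzero, let $\mathcal G$ be a partition of its rows, and let $\varepsilon\in(0,1]$. A randomized algorithm computes an exact factorization $A=LR$ in*
$$
N^{\omega_0+1/3+o(1)}\operatorname{polylog}(N/\varepsilon)
$$
*operations. With high probability, $\sqrt{\operatorname{row}(L)\operatorname{col}(R)}\le(1+\varepsilon)\gamma$.*

*Proof.* Use Algorithm 1, implemented by Lemma 4.5, as the routine in Theorem 3.3. Stop any call that exceeds the operation bound for feasible systems, and count it as a failed check.

There are $O(\kappa\log(N/\varepsilon))$ calls, each solving $O(T\log N)$ instances of (3). A rounding takes a constant number of matrix products and inversions. Multiplying these bounds gives the running time. A union bound over the subproblems gives the success probability. ∎

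## 5 Applications

**Private query release.** Suppose neighboring datasets satisfy $\|x-x'\|_1\le1$. With $Z\sim\mathcal N\bigl(0,\frac{\operatorname{col}(R)}{2\mu}I\bigr)$, the release $L(Rx+Z)$ satisfies $\mu$-zero-concentrated differential privacy [21]. It is unbiased, and its largest mean squared error over the parts of $\mathcal G$ is $\operatorname{row}(L)\operatorname{col}(R)/(2\mu)$.

Applying Theorem 4.6 with accuracy $\varepsilon/3$ brings this error within a factor $1+\varepsilon$ of the best matrix mechanism. This covers worst-query error, mean error and worst-group error. The mean-error objective is the one optimized for private gradient descent in [5].

**Max-norm.** With singleton parts, Theorem 4.6 evaluates the max-norm to relative error $\varepsilon$. It also returns vectors that attain the computed value and whose inner products are exactly the entries of $A$.

## 6 Conclusions

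We have shown that optimal matrix mechanisms and the $\gamma_2$ norm can be computed to high accuracy in about $N^{1/3}$ rounds of matrix computations, compared with $\sqrt N$ for path following. The gain comes from solving the scalar constraints exactly and leaving only the cones to an exterior penalty. Theorem 4.4 applies to any subspace, so it may also help with other minimax problems over convex quadratics.

The result is an asymptotic bound on arithmetic operations. We have not run experiments or analyzed bit complexity, and we prove no matching lower bound. Whether $N^{\omega+o(1)}\operatorname{polylog}(1/\varepsilon)$ operations suffice remains open.

## Appendix A: Guarantees for the Solver of [18]

**Theorem A.1 (Lee, Song and Zhang [18]).** *Consider the program*
$$
\min\{c^\top x:Ux=b,\ x\in\mathcal K_1\times\dots\times\mathcal K_p\}
$$
*in $d$ variables, where $U$ has full row rank. Assume that each $\mathcal K_i$ is a compact convex set of constant dimension, given with an explicit $O(1)$-self-concordant barrier and its minimizer. Assume also that $\|x\|\le D$ on the product. For $\zeta\in(0,1)$, a randomized algorithm finds a point $x$ of the product with*
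$$
c^\top x\le\mathrm{OPT}+\zeta\|c\|D,\qquad \|Ux-b\|_1\le3\zeta\Bigl(D\sum_{i,j}|U_{ij}|+\|b\|_1\Bigr).
$$
*It uses $d^{\max\{\omega,\,5/2-\alpha_*/2,\,13/6\}+o(1)}\operatorname{polylog}(d/\zeta)$ operations, where $\alpha_*$ is the dual exponent of matrix multiplication.*

By [22], $\alpha_*>0.32$ and $\omega<2.372$, so the exponent is at most $\omega_0+o(1)$. The failure probability can be reduced by repeating the algorithm and keeping the best output that meets the residual bound.

## Appendix B: Proof of Lemma 4.5

Call a quantity *moderate* if its size is at most $(N/\delta)^{O(1)}$, with an absolute exponent independent of $C$.

### B.1 Approximate Minimizers

We prove by induction that $\Phi\le e^\kappa$, that $\tau_k\ge\delta/2$, and that (7) and (8) hold. These facts suffice for the proof of Theorem 4.4. Relation (8) is unaffected by approximation.

*Size of the iterates.* By (8) and $g_k\le\kappa$, we have $\tau_k\le8N+2\sqrt{\kappa\tau_k}$. Thus $\tau_k$ and $1/\tau_k$ are moderate. By (7), $c$ is moderate as well.

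The objective of (3) is moderate at $z^*$. Moreover, $M(z)\ge-6\sqrt\kappa\|z\|_\tau$ and $-\ln s_k(y)\ge-3-2\|y_k\|$. Comparing objective values at $z(\lambda)$ and $z^*$ shows that every $z(\lambda)$ is moderate.

*The tests.* The quantities tested in Algorithm 1 therefore change by at most a moderate multiple of $\eta$. The tests use the radius $\rho-1$ and the bound $M\le3$, whereas Lemmas 4.1 and 4.2 allow $\rho$ and $4$. Both lemmas thus apply to the exact minimizer wherever they were used before.

The proof of Lemma 4.3 has slack in its comparisons with $\rho-2$ and with the admissibility threshold $2$. Its conclusions hold for the state that the exact minimizer would produce, up to a moderate multiple of $\eta$.

*The updates.* The actual state differs from that state by a moderate multiple of $\eta$, because $\Pi$ is nonexpansive and the other updates are affine. For large $C$, the approximate point has $s_k\ge\delta/2$, so $\tau_k^+\ge\delta/2$.

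On the segment between the two states, the gradients of $g_k$ and $\Psi$ are moderate. In particular $g_k\le\kappa+1$ there, so the gradient of $\Phi$ is moderate too. For large $C$, the total error in each potential is at most $1$ per round. This is absorbed by the margin $\theta e^\kappa/2$ in Lemma 4.1 and the margin $0.1\rho^2$ in (7). This proves (a).

### B.2 Computing a Proximal Step

*Step 1: the form of the problem.* Write $y_k=\Delta B_k/\sqrt f$ and $(\mathcal A\Delta)_k=\langle h_k,y_k\rangle$. Up to a constant, the objective of (3) is
$$
\sum_kw_k\|y_k-d_k\|^2+\sum_k\psi_k\bigl((\mathcal A\Delta)_k,r_k\bigr),
$$
where $w_k>0$, and $w_k$, $1/w_k$ and $d_k$ are moderate. The function $\psi_k(x,r)$ is a convex quadratic in $r$ minus $\frac\Lambda N\ln(b_k+2\delta-2x)$, on the domain $r^2\le b_k+\delta-2x$.

Up to a constant, the first sum equals $\langle\Delta,\mathcal L\Delta\rangle-2\langle V,\Delta\rangle$. Here
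$$
\mathcal L\Delta=\tfrac12(W\Delta+\Delta W),\qquad W=\frac1f\sum_kw_kB_kB_k^\top,
$$
and $V$ is the symmetric part of $f^{-1/2}\sum_kw_kd_kB_k^\top$. The blocks have $N$ columns in total, so $W$ and $V$ each take one matrix product.

Initially $R=I$, and each rounding multiplies its least singular value by at least $2/3$. Since $\sum_kB_kB_k^\top\succeq RR^\top$, Theorem 3.3 gives an explicit interval $[w_-,w_+]$ containing the spectrum of $W$, with $\log(w_+/w_-)\le\operatorname{polylog}(N/\delta)$.

*Step 2: inverting $\mathcal L$.* We use the alternating-direction construction [19]. Let $\pi_1,\pi_2,\dots$ list the powers of two covering $[w_-,w_+]$, each repeated $j_0$ times. Define
$$
\phi_i(w)=\frac{w-\pi_i}{w+\pi_i},\qquad F_i=(W+\pi_iI)^{-1}\prod_{l<i}\phi_l(W),\qquad \mathcal TX=\sum_i4\pi_iF_iXF_i .
$$
We have the identity
$$
\frac{4\pi_i}{(w+\pi_i)(w'+\pi_i)}=\frac{2}{w+w'}\bigl(1-\phi_i(w)\phi_i(w')\bigr).
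$$
In an eigenbasis of $W$, the sum defining $\mathcal T$ therefore telescopes. It multiplies the entry belonging to the eigenvalues $w,w'$ by
$$
\frac2{w+w'}\Bigl(1-\prod_i\phi_i(w)\phi_i(w')\Bigr).
$$
Every eigenvalue is within a factor two of some shift, so the product has absolute value at most $9^{-j_0}$. Hence
$$
(1-9^{-j_0})\mathcal L^{-1}\preceq\mathcal T\preceq(1+9^{-j_0})\mathcal L^{-1}.
$$

Fix a tolerance $\zeta=(\delta/N)^{C'}$ and choose $j_0=O(\log(1/\zeta))$ with $9^{-j_0}\le\zeta$. Replacing $\mathcal L$ by $\mathcal T^{-1}$ changes the objective by a moderate multiple of $\zeta$ wherever $y$ is moderate.

Up to a constant, the quadratic part becomes $\langle\Delta-\Delta_0,\mathcal T^{-1}(\Delta-\Delta_0)\rangle$, where $\Delta_0=\mathcal TV$. The point of $\mathcal E$ given by $\Delta_0$ is moderate, because
$$
\langle V,\Delta\rangle^2\le\langle\Delta,\mathcal L\Delta\rangle\sum_kw_k\|d_k\|^2\quad\text{for all symmetric }\Delta .
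$$

*Step 3: reduction to $O(N)$ variables.* The $K\times K$ matrix $\Gamma=\mathcal A\mathcal T\mathcal A^*$ has entries
$$
\Gamma_{kl}=\frac{\sigma_k\sigma_l}{f^2}\sum_i4\pi_i\|B_k^\top F_iB_l\|^2 .
$$
It can be formed with polylogarithmically many matrix products and inversions. Its entries are moderate, since $(\mathcal A\Delta)_k^2\le\langle\Delta,\mathcal L\Delta\rangle/w_k$. Compute a Cholesky factorization $\Gamma+\zeta I=HH^\top$ and consider
$$
\min_{q,x,r\in\mathbb R^K}\Bigl\{\|q\|^2+\sum_k\psi_k(x_k,r_k):\ x=\mathcal A\Delta_0+Hq\Bigr\}. \tag{9}
$$

This is a relaxation of the modified problem. Indeed, for any $\Delta$, the vector $q=H^{-1}\mathcal A(\Delta-\Delta_0)$ satisfies
$$
\|q\|^2\le\langle\Delta-\Delta_0,\mathcal T^{-1}(\Delta-\Delta_0)\rangle .
$$
Conversely, given $q$, put $\beta=H^{-\top}q$ and $\widehat\Delta=\Delta_0+\mathcal T\mathcal A^*\beta$. The quadratic part at $\widehat\Delta$ equals $\beta^\top\Gamma\beta\le\|q\|^2$, and
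$$
\|\mathcal A\widehat\Delta-\mathcal A\Delta_0-Hq\|=\zeta\|\beta\|\le\sqrt\zeta\,\|q\| . \tag{10}
$$

*Step 4: solving and recovering.* Add epigraph variables to (9), and bound all variables by a moderate number large enough to contain the point induced by $z(\lambda)$. The program then has the form required by Theorem A.1,, with $O(N)$ variables. The equality matrix has full row rank because it contains an identity block.

The sets $\mathcal K_i$ are defined by linear, convex quadratic and logarithmic inequalities, which have standard barriers [13]. The minimizers of these barriers are found to working precision by Newton's method in constant dimension.

Apply Theorem A.1 with tolerance $\zeta$, and form $\hat z$ from $\widehat\Delta$ and the returned $r$. The argument of each logarithm is at least $\delta$ on the domain of $\psi_k$. Near the points involved, the objective therefore has a moderate Lipschitz constant. By (10), $\hat z$ violates the inequalities of $\mathcal S$ by at most some $\nu$, and its objective exceeds the minimum of (3) by at most $\nu$. Here $\nu$ is a moderate multiple of $\sqrt\zeta$.

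By the slack in Lemma 3.1, the point $(1-\nu/\delta)\hat z+(\nu/\delta)z^*$ lies in $\mathcal S$. Its objective is within a moderate multiple of $\nu$ of the minimum. Strong convexity now bounds $\|\hat z-z(\lambda)\|$ by a moderate multiple of $\zeta^{1/4}$, which is at most $\eta$ for large $C'$.

All steps together take $N^{\omega_0+o(1)}\operatorname{polylog}(N/\delta)$ operations. This proves (b). ∎
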